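# A Sharp Memory Threshold for Amortized Structural Variational Inference in a Gaussian State-Space Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized structural variational inference (ASVI) computes each variational factor from a window of nearby observations. Its encoder is fitted to the sequence being analyzed, so it can compensate for missing context by memorizing. We determine how much memorization helps in the scalar linear Gaussian state-space model, with a steady-state terminal condition and Gaussian variational kernels whose slopes lie in $[-1,1]$.

Let $\rho$ be the forgetting factor of the Kalman smoother. Let the window have length $K\le n^{1/4}$ and look $k$ steps ahead, and let training choose among $e^{nR}$ encoders. If $R<\log(1/\rho)$, the best amortization gap has order $\rho^{2k}$, as it does without training. If $R>\log(1/\rho)$, it drops to $\rho^{2k}e^{-2KR+O(\sqrt K)}$.

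For fixed windows we also give bounds for ReLU encoders with real weights. At sufficiently large constant width, the variational posterior of a scale parameter is consistent exactly when the depth grows faster than $\sqrt n$. The network sizes proposed by Fan et al. (2026) for a truncated model leave a constant gap in ours.

## 1 INTRODUCTION

Amortized variational inference replaces local variational parameters by the outputs of one shared encoder. The resulting loss is called the amortization gap (Cremer et al., 2018). Fan et al. (2026) combine amortization with the structured families of Wang et al. (2022), and bound the statistical risk in terms of this gap. For a truncated state-space model, their Corollary 1 states that a ReLU encoder reading a single observation attains a gap of order $n^{-2p/(2p+1)}$, up to logarithms, where $p$ is a smoothness index.

The exact posterior kernel of a state depends on every later observation. Bayer et al. (2021) show that omitting such inputs creates a positive gap on average over the data. Margossian and Blei (2024) construct hidden Markov models in which no local encoder reproduces the factorized optimum. Frazier et al. (2023) show that a persistent gap can cause inconsistency, and Chagneux et al. (2022) bound the error of amortized variational smoothers.

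These results do not determine the gap defined by Fan et al., in which the encoder is optimized *after* the data are seen. Continuous observations are almost surely distinct, so a large enough encoder can use $X_i$ as an address at which to store the exact answer. A lower bound must therefore involve memory as well as context. To our knowledge, this trade-off has not been determined before.

We make three contributions, all for the model and variational family of Section 2.

1. We identify the critical memory rate, $\log(1/\rho)$ nats per observation. Below it, no architecture improves on a fixed linear encoder by more than a constant factor. Above it, we find the exact exponent of the gap. The exponent jumps at the threshold.
2. For fixed windows, we bound the gap of ReLU encoders with unrestricted real weights from both sides. The exponents match up to constants when the width is bounded or the depth is at most polynomial in the width.
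3. We transfer both sets of bounds to the variational risk of a scale parameter. This gives the window lengths and network sizes needed for consistency and for the parametric rate.

Several of our tools come from other fields. The threshold is analogous to the data-rate theorems of control (Tatikonda and Mitter, 2004; Nair and Evans, 2004), and the setting resembles source coding with feed-forward (Venkataramanan and Pradhan, 2007). The information identity behind our first lower bound is familiar from feedback communication (Elia, 2004). Our construction uses modulo labels (Zamir et al., 2002) and binning of an unstable state (Sahai and Mitter, 2006). In our problem, the decoder sees only a finite window and does not know the time index.

For ReLU networks we use the counting arguments of Goldberg and Jerrum (1995) and Bartlett et al. (2019), bit extraction as in the latter paper, and the hashing scheme of Czech et al. (1992). Memorization of separated points is studied by Vardi et al. (2022) and Yang and Yang (2026).

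Section 2 sets up the problem, Section 3 states the results, and Section 4 evaluates them in an example. Section 5 discusses limitations. The proofs are in the supplementary materials.

## 2 FINITE-WINDOW ENCODERS IN A GAUSSIAN STATE-SPACE MODEL

Fix known $a\in(0,1)$ and $\sigma>0$. Define $\rho\in(0,1)$ and three further constants by

$$a(\rho+\rho^{-1})=1+a^2+\sigma^{-2},\qquad \kappa=\frac a\rho,\qquad g=\frac1{\kappa\sigma^2},\qquad \lambda=\log\frac1\rho .$$

The model has an unknown scale $\theta>0$. With $Z_0=0$,

$$Z_i\mid Z_{i-1}\sim\mathcal N(aZ_{i-1},\theta)\quad(i\le n),\qquad X_i\mid Z_i\sim\mathcal N(Z_i,\theta\sigma^2)\quad(i<n).$$

The last observation is $X_n\mid Z_n\sim\mathcal N(\bar cZ_n,\theta\bar c\sigma^2)$, where $\bar c=1/(1-a\rho)$. This terminal condition starts the backward Riccati recursion at its fixed point. We choose units so that the true value is $\theta^*=1$.

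Let $(Bz)_i=z_i-\rho z_{i-1}$ with $z_0=0$, and define

$$y_i=gX_i+\rho y_{i+1},\qquad y_{n+1}=0. \tag{1}$$

Comparing coefficients, with the help of $\sigma^{-2}=(\kappa-1)(1-a\rho)$, gives

$$p(X^n,z\mid\theta)\propto\theta^{-n}\exp\Big\{-\frac{S+\kappa\|Bz-y\|^2}{2\theta}\Big\}. \tag{2}$$

Here $S$ is a quadratic form in $X^n$. Integrating out $z$ shows that $S\sim\chi^2_n$ under $\theta^*$. The exact posterior is therefore the chain

$$Z_i\mid Z_{i-1},X^n,\theta\ \sim\ \mathcal N(\rho Z_{i-1}+y_i,\ \theta/\kappa).$$

The window at time $i$ is $X_{C_i}=(X_{i-h},\dots,X_{i+k})$, padded with zeros outside $\{1,\dots,n\}$. It has look-back $h\ge0$, look-ahead $k\ge0$ and length $K=h+k+1$. These may depend on $n$, and **we assume $K\le n^{1/4}$ throughout**.

An *encoder* is a Borel map $\gamma:\mathbb R^K\to[-1,1]\times\mathbb R$. With $(A_i,b_i)=\gamma(X_{C_i})$, it defines the laws

$$q(Z^n)=\prod_{i=1}^n\mathcal N(Z_i;\ A_iZ_{i-1}+b_i,\ \Sigma_i). \tag{3}$$

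For a class $\mathcal G$ of encoders, let $\mathcal Q_{\rm AS}$ be any family of such laws, with $\gamma\in\mathcal G$, that has two properties:

- For every $\gamma\in\mathcal G$, it contains the laws with constant variances.
- It is closed under multiplying all the variances by a common positive number.

The variances may thus be shared, free, or produced by a network with an exponential link. The exact posterior has the form (3), so any gap is caused by amortization alone.

We study two kinds of classes. A *class of rate $R$* is a set of at most $e^{nR}$ encoders, chosen before the data are seen. Any architecture whose trainable weights occupy at most $nR/\log2$ bits is an example. The class $\mathcal F(L,r)$ consists of fully connected ReLU networks with $L$ hidden layers of width $r$ and arbitrary real weights. They have two outputs, and the first is clipped to $[-1,1]$.

## 3 THEORETICAL RESULTS

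We use the gap and the risk of Fan et al. (2026).

**Definition 1.** *The amortization gap is*
$$\Delta^2=\inf_{q\in\mathcal Q_{\rm AS}}n^{-1}D_{\rm KL}\big(q\,\|\,p(Z^n\mid X^n,\theta^*)\big).$$

**Definition 2.** *Fix $\alpha\in(0,1)$ and an inverse gamma prior $\pi$. The $\alpha$-variational objective (Yang et al., 2020) is*
$$\Psi(q_\theta,q)=-\mathbb E_{q_\theta}\mathbb E_q\log\frac{p(X^n,Z^n\mid\theta)}{q(Z^n)}+\frac1\alpha D_{\rm KL}(q_\theta\|\pi),$$
*where $q\in\mathcal Q_{\rm AS}$ and $q_\theta$ is arbitrary. Let $(\hat q_\theta,\hat q)$ be any pair within $1$ of the infimum that cannot be improved by changing $q_\theta$ and rescaling all the variances by a common factor. Every exact minimizer qualifies. The risk is*
$$\mathcal R_n=\int n^{-1}D_\alpha\big(p^{(n)}_\theta,p^{(n)}_{\theta^*}\big)\,\hat q_\theta(d\theta),$$
*where $D_\alpha$ is the Rényi divergence and $p^{(n)}_\theta$ is the law of $X^n$.*

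Positive constants $c,C$ depend only on $(a,\sigma)$ unless stated otherwise. We write $U_n\lesssim_PV_n$ if $U_n/V_n$ is bounded in probability.

**Theorem 1 (memory threshold).** *Fix $R\ge0$. Each bound below holds with probability tending to one.*

*(a) If $R<\lambda$, every class of rate $R$ satisfies*
$$\Delta^2\ge c\,(\lambda-R)^2\rho^{2k}.$$
*A single linear encoder attains $\Delta^2\le C\rho^{2k}$.*

*(b) For any $R$, every class of rate $R$ satisfies*
$$\Delta^2\ge c\,\rho^{2k}e^{-2(K+C)R}.$$

*(c) If $R>\lambda$ and $K\ge K_0(a,\sigma,R)$, some class of rate $R$ satisfies*
$$\Delta^2\le\rho^{2k}e^{-2KR+C(1+R)\sqrt K}.$$

As $K\to\infty$, the best attainable gap therefore obeys

$$\frac1{2K}\log\frac{\rho^{2k}}{\Delta^2}\ \longrightarrow\ \begin{cases}0,&R<\lambda,\\ R,&R>\lambda.\end{cases}$$

Below the threshold, look-back is worth at most a constant factor. Above it, each past observation in the window reduces the gap exponentially, although the exact kernel does not depend on past observations.

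The threshold comes from (1). Run forward in time, that recursion multiplies errors by $1/\rho$, so tracking $y_i$ takes $\lambda$ nats per step. One might then expect only the surplus $R-\lambda$ to improve precision. Part (c) shows that the tracking information can be used a second time, so the full rate $R$ appears in the exponent.

Real weights do not have a finite description, so $\mathcal F(L,r)$ needs a separate result.

**Theorem 2 (ReLU encoders).** *Fix $h$ and $k$, and let the constants depend on them. Put*
$$V=L^2r^2\min\{r,\log(2Lr)\},\qquad V_0=L^2r^2\log r .$$
*For $\mathcal G=\mathcal F(L,r)$, the following hold with probability tending to one.*

*(a) If $Lr^2\le cn$, then $\Delta^2\ge c\,e^{-CV/n}$.*

*(b) If $L,r\ge C$, then $\Delta^2\le C\,e^{-cV_0/n}$. If also $Lr^2\ge Cn$, then $\Delta^2=0$.*

A large gap need not in general imply poor estimation. In this model it does.

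**Theorem 3 (risk).** *Whenever Theorem 1 or 2 gives a lower bound $\Delta^2\ge\delta_n$, we have*
$$\mathcal R_n\gtrsim_P n^{-1}+\min(1,\delta_n^2).$$
*Whenever either gives an upper bound $\Delta^2\le\delta_n$, we have $\mathcal R_n\lesssim_P n^{-1}+\delta_n^2$.*

**Corollary 1 (window length).** *Fix $R\ne\lambda$ and $\varepsilon\in(0,1)$.*

*(i) Suppose $k=0$. If $R<\lambda$, every class of rate $R$ has $\mathcal R_n\gtrsim_P1$. If $R>\lambda$ and $K\ge(1+\varepsilon)\log n/(4R)$, some class of rate $R$ has $\mathcal R_n\lesssim_P1/n$.*

*(ii) Put*
$$K^*=\frac{\log n}{4\lambda}\quad\text{if }R<\lambda,\qquad K^*=\frac{\log n}{4(\lambda+R)}\quad\text{if }R>\lambda .$$
*If $K\ge(1+\varepsilon)K^*$ and $h=0$, some class of rate $R$ has $\mathcal R_n\lesssim_P1/n$. If $K\le(1-\varepsilon)K^*$, none does, however the window is placed.*

The shortest sufficient window is thus halved as $R$ crosses $\lambda$.

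**Corollary 2 (network size).** *Fix the window and take $\mathcal G=\mathcal F(L,r)$.*

*(i) If $V=O(n)$, then $\Delta^2\gtrsim_P1$ and $\mathcal R_n\gtrsim_P1$.*

*(ii) Suppose $L,r\ge C$, and either $r=O(1)$ or $\log L=O(\log r)$. Then $\mathcal R_n\to0$ in probability if and only if $V_0/n\to\infty$. The rate $\mathcal R_n\lesssim_P1/n$ holds if $V_0\ge C'n\log n$ and fails if $V_0\le c'n\log n$. The constants $c',C'$ may depend on the implied constants in the hypothesis.*

Both architectures in Corollary 1 of Fan et al. (2026) have $V=n^{1/(2p+1)}\operatorname{polylog}n$, so they fall under (i) for every $p>0$. Their statement concerns truncated variables and kernels with a state-dependent variance factor. What we refute is its untruncated counterpart, with kernels of the correct form. Their argument approximates a smooth function of $X_i$, whereas the required intercept $y_i$ is not a function of $X_i$. At constant width, the depth needed for the parametric rate is of order $\sqrt{n\log n}$.

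## 4 A WORKED EXAMPLE

Take the AR(1) coefficient $a=0.5$ and the noise levels $0.5$ and $0.7$ used by Fan et al. (2026), with a linear emission. Then $\sigma=1.4$ and $\rho\approx0.312$, so the threshold is about $1.68$ bits per observation.

An encoder with $n/20$ trainable 32-bit weights stores $1.6$ bits per observation. Whatever its architecture, its gap is at least of order $\rho^{2k}$. With $1.7$ bits per observation, the class of Theorem 1(c) gains a further factor of about $0.095$ per window coordinate, as the window grows.

## 5 CONCLUSION & DISCUSSION

In this model, memory substitutes for context only above an explicit rate, and the exchange rate above it is exact. The benefit is confined to the training sequence. Conditionally on that sequence, a trained encoder is a class of rate zero. By Theorem 1(a), its gap on an independent sequence is at least of order $\rho^{2k}$.

We do not settle the critical case $R=\lambda$, or whether the $\sqrt K$ term is needed. The optimal class is obtained by random coding, and we do not claim that it can be trained efficiently. The quantities $V$ and $V_0$ differ for very deep networks of slowly growing width. Vector states and nonlinear models remain open.

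---

# Supplementary Materials

## A Preliminaries

"With high probability" means with probability tending to one. We write $\{x\}$ for the fractional part of $x$.

Let $m=B^{-1}y$ be the posterior mean, with $m_0=0$. Since $\operatorname{Cov}(X^n)\preceq CI$ and $\|B^{-1}\|\le1/(1-\rho)$, the centered Gaussian vectors $y$ and $m$ also have covariance at most $CI$. Hence any deterministic subvector of $y$ or $m$ with $N\to\infty$ coordinates has squared norm at most $CN$ with high probability.

The mean $\mu$ of (3) satisfies $\mu_i=A_i\mu_{i-1}+b_i$ with $\mu_0=0$. Define

$$M(\gamma)=\frac\kappa n\|B(\mu-m)\|^2,\qquad M_-=\inf_{\gamma\in\mathcal G}M(\gamma),\qquad M_+=\inf_{\gamma\in\mathcal G:\ A\equiv\rho}M(\gamma).$$

By the Gaussian KL formula, the divergence in Definition 1 is at least $nM(\gamma)/2$. Equality holds if $A\equiv\rho$ and $\Sigma_i\equiv1/\kappa$. Thus

$$M_-\le2\Delta^2\le M_+,\qquad\text{and}\qquad M(\gamma)=\frac\kappa n\|b-y\|^2\ \text{ if }A\equiv\rho. \tag{4}$$

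We prove every lower bound for $M_-$ and every upper bound for $M_+$.

Define the residuals $e_i=m_i-A_im_{i-1}-b_i$. They also equal $(m-\mu)_i-A_i(m-\mu)_{i-1}$. Since $|A_i|\le1$,

$$\|e\|^2\le4\|m-\mu\|^2\le CnM(\gamma). \tag{5}$$

**Lemma A.1.** *We have*
$$e_i=\chi_iy_i+(\rho-A_i)\phi_i-b_i .$$
*Here $\chi_i\in[\frac12,\frac1{1-\rho}]$ depends only on $i$ and $A_i$. The term $\phi_i$ is a fixed linear combination of $X_1,\dots,X_{i-1}$, in which the coefficient of $X_t$ has modulus at most $g\rho^{i-1-t}/(1-\rho^2)$.*

*Proof.* Using $m_i=\rho m_{i-1}+y_i$ and (1), induction gives $m_{i-1}=\psi_iy_i+\phi_i$, where $\psi_1=\phi_1=0$ and
$$\psi_{i+1}=\rho(1+\rho\psi_i),\qquad\phi_{i+1}=\rho\phi_i+g(1+\rho\psi_i)X_i .$$
So $0\le\psi_i\le\rho/(1-\rho^2)$, which gives the coefficient bound. Substitute into $e_i=y_i+(\rho-A_i)m_{i-1}-b_i$. Then $\chi_i=1+(\rho-A_i)\psi_i$, which lies between $1/(1+\rho)$ and $1/(1-\rho)$. ∎

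**Lemma A.2.** *There is a constant integer $h_0\ge1$ with the following property. Let $\ell=K+h_0$, and let $I$ be a residue class modulo $\ell$ in $\{1,\dots,n-k-1\}$. Let $\mathcal H_I$ be the $\sigma$-field generated by $Z^n$ and the $X_t$ with $t\notin I+k+1$.*

*The windows $X_{C_i}$, $i\in I$, are $\mathcal H_I$-measurable. For any $\mathcal H_I$-measurable pairs $(A_i,b_i)\in[-1,1]\times\mathbb R$ and any fixed $I'\subseteq I$, the conditional density of $(e_i)_{i\in I'}$ given $\mathcal H_I$ is at most $(C\rho^{-k})^{|I'|}$.*

*Proof.* The windows avoid $I+k+1$ because $\ell>K$. Condition further on all observations outside $I'+k+1$. The remaining observations are independent Gaussians with variances at least $\sigma^2$, and $(e_i)_{i\in I'}$ is an affine function of them.

Write $\partial e_i/\partial X_{j+k+1}=g\rho^{k+1}J_{ij}$. By Lemma A.1, for $d\ge1$,
$$J_{ii}\ge\tfrac12,\qquad|J_{i,i+d\ell}|\le C\rho^{d\ell},\qquad|J_{i,i-d\ell}|\le C\rho^{d\ell-2(k+1)} .$$
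Conjugate $J$ by a diagonal matrix so that $J_{i,i\pm d\ell}$ is multiplied by $\rho^{\mp d(k+1)}$. Both off-diagonal bounds become at most $C\rho^{d(\ell-k-1)}\le C\rho^{dh_0}$.

For large $h_0$, the off-diagonal absolute row sums are then at most $1/4$. By Gershgorin's theorem, $|\det J|\ge4^{-|I'|}$. A change of variables gives the density bound, and averaging over the extra conditioning preserves it. ∎

## B Proof of Theorem 1

### B.1 Part (a)

For the upper bound, take $A\equiv\rho$ and $b_i=g\sum_{j=0}^k\rho^jX_{i+j}$. Then $y_i-b_i=\rho^{k+1}y_{i+k+1}$, with $y_t=0$ for $t>n$, and (4) applies.

For the lower bound, we show that an accurate encoder yields a forecast of the data that beats their true law by nearly $\lambda$ nats per step.

**Step 1: an encoder gives a predictor.** Let $t=i+k+1$ range over $k+2,\dots,n-1$. By Lemma A.1 and (1),
$$e_i=\chi_i\rho^{k+1}(y_t-f_t),$$
where $f_t$ is a function of $X_{<t}$ determined by $\gamma$. By (5),

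$$\sum_t(y_t-f_t)^2\le Cn\rho^{-2k}M(\gamma). \tag{6}$$

**Step 2: the value of knowing $y_t$.** Let $v_t=\operatorname{Var}(y_t\mid X_{<t})$. The observation noise in $X_t$ gives $v_t\ge g^2\sigma^2$, and also $v_t\le C$. By (1), $\operatorname{Var}(y_t\mid X_{\le t})=\rho^2v_{t+1}$. Given $X_{<t}$, the Gaussian pair $(X_t,y_t)$ therefore has squared correlation $1-\varrho_t^2$, where
$$\varrho_t^2=\rho^2v_{t+1}/v_t .$$
Telescoping gives $-\sum_t\log\varrho_t=n\lambda-o(n)$.

Let $p_t(\cdot)$ be the density of $X_t$ given $X_{<t}$. Let $p_t(\cdot\mid u)$ be its density given $X_{<t}$ and $y_t=u$. Let $\nu_t$ and $\omega_t$ be the standardized innovations of $X_t$ given $X_{<t}$ and given $(X_{<t},y_t)$, respectively.

By (1), $(X_{<t},y_t)$ generates the same $\sigma$-field as $(y_1,X_{<t})$, and these $\sigma$-fields increase with $t$. So each of the sequences $(\nu_t)$ and $(\omega_t)$ is i.i.d. standard normal. Gaussian regression gives
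$$\log\frac{p_t(X_t\mid f_t)}{p_t(X_t)}=-\log\varrho_t+\frac{\nu_t^2-(\omega_t+\zeta_t)^2}2,\qquad|\zeta_t|\le\frac{|y_t-f_t|}{\varrho_t\sqrt{v_t}}\le C|y_t-f_t| .$$

Put $\Lambda_\gamma=\prod_tp_t(X_t\mid f_t)/p_t(X_t)$. Apply the law of large numbers to $\nu$ and $\omega$, which do not depend on $\gamma$. With high probability, simultaneously for all $\gamma$,

$$\log\Lambda_\gamma\ge n\lambda-o(n)-2\sqrt n\,\|\zeta\|-\tfrac12\|\zeta\|^2. \tag{7}$$

**Step 3: union bound.** Each factor of $\Lambda_\gamma$ has conditional mean one given the past, so $\mathbb E\Lambda_\gamma=1$. By Markov's inequality, with probability at least $1-1/n$,
$$\max_{\gamma\in\mathcal G}\log\Lambda_\gamma\le nR+\log n .$$
Together with (7), this forces $\|\zeta\|\ge\sqrt n\min\{1,(\lambda-R)/3\}$ for every $\gamma\in\mathcal G$. By (6), $M_-\ge c(\lambda-R)^2\rho^{2k}$. ∎

### B.2 Part (b)

Suppose $\|e\|^2\le(n-k-1)\epsilon^2$. Then one of the $\ell$ residue classes of Lemma A.2 satisfies $\|e_I\|^2\le|I|\epsilon^2$. Each class has $|I|\ge n/\ell-2$.

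A ball of radius $\epsilon\sqrt N$ in $\mathbb R^N$ has volume at most $(C\epsilon)^N$. For fixed $\gamma$ and $I$, Lemma A.2 therefore bounds the probability of this event by $(C_0\epsilon\rho^{-k})^{|I|}$.

Choose $\epsilon$ so that $C_0\epsilon\rho^{-k}=e^{-\ell R-1}$. The union bound over $\gamma$ and $I$ is at most
$$\ell\,e^{nR}e^{-(\ell R+1)(n/\ell-2)}=\ell\,e^{2\ell R+2-n/\ell}\longrightarrow0 .$$
By (5), $M_-\ge c\epsilon^2$ with high probability. ∎

### B.3 Part (c)

Put
$$s=\lfloor\sqrt K\rfloor,\qquad p=\lfloor K/s\rfloor,\qquad T=ps,\qquad Q=\lceil4\rho^{-s}\rceil .$$
Let $\vartheta\ge\rho^{-T}$ be a precision parameter, chosen in Step 3. Call $t$ a *mark* if $s\mid t$, and a *master* if $T\mid t$. We first attach short labels to the marks, and then store the labels in an encoder.

**Step 1: labels.** Let
$$D=\big\{d\in(-1,1):\ \operatorname{dist}(\vartheta\rho^{js}d,\mathbb Z)\le\rho^s/4\ \text{ for }0\le j<p\big\}.$$
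We claim that for $d,d'\in D$,

$$\vartheta\rho^{T-s}|d-d'|\le\tfrac12\quad\Longrightarrow\quad\vartheta|d-d'|\le\tfrac12. \tag{8}$$

Indeed, $x_j=\vartheta\rho^{js}|d-d'|$ is within $\rho^s/2$ of an integer. If $x_j\le1/2$, then $x_j\le\rho^s/2$, and so $x_{j-1}\le1/2$. Descending from $j=p-1$ proves (8).

Cut $(-1,1)$ into $\lceil4\vartheta\rho^{T-s}\rceil\le5\vartheta\rho^{T-s}$ equal intervals. By (8), the part of $D$ in each has diameter at most $1/(2\vartheta)$. Hence the symmetric set
$$F=\big\{z\in\mathbb Z\setminus\{0\}:\ |z-2\vartheta\rho^{js}d|<1\ \text{ for some }d\in D,\ 0\le j<p\big\}$$
has at most $15p\vartheta\rho^{T-s}$ elements. Color $\mathbb Z$ greedily with $|F|+1\le16p\vartheta\rho^{T-s}$ colors, so that integers differing by an element of $F$ have different colors.

A mark $t$ receives the two labels $\lfloor y_t\rfloor$ and $\lfloor Q\{\vartheta y_t\}\rfloor$. A master also receives the color of $\lfloor2\vartheta y_t\rfloor$.

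**Step 2: decoding.** Consider a window $X_{C_i}$ without padding, and suppose its marks and their labels are known. Its last $T$ positions contain $p$ marks $t_j=t_0-js$, $0\le j<p$, where $t_0>i+k-s$. Exactly one of them is a master.

Put $\xi=y_{t_0}$. By (1), for every position $t$ in the window,
$$y_t=\rho^{t_0-t}\xi+(\text{a known linear function of }X_{C_i}).$$
Call $\xi'$ *consistent* if substituting it for $\xi$ reproduces all the labels at $t_0,\dots,t_{p-1}$. The first two labels then give $d=\xi'-\xi\in D$.

Suppose $\vartheta|d|>1/2$. By (8) with $d'=0$, we get $2\vartheta\rho^{js}|d|>1$ for every $j<p$. At the master, the two values of $\lfloor2\vartheta y_t\rfloor$ then differ by an element of $F$, so their colors differ. This contradicts consistency, and thus $|\xi'-\xi|\le1/(2\vartheta)$.

The labels are right-continuous step functions of $\xi'$, so a consistent rational exists. Take the first one in a fixed enumeration, and let $b_i$ be the resulting value of $y_i$. This rule is measurable, and

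$$|b_i-y_i|\le\rho^{k-s}/\vartheta. \tag{9}$$

**Step 3: storing the labels.** Partition $\mathbb R$ into cells of length $n^{-3}$. With high probability the data are *regular*, meaning that:

- the $X_t$ are nonzero and lie in distinct cells;
- $\max_t|y_t|\le n$;
- $\sum_{\text{marks}}|y_t|\le Cn/s$.

Draw random functions $\varphi_0,\dots,\varphi_4$ on $\mathbb R$. They are constant on cells, and their values are independent across cells and functions. Call the draw *correct* if it meets all the requirements below.

| Function | Law of one value | Required value at $X_t$ |
|---|---|---|
| $\varphi_0$ | Bernoulli$(1/T)$ | indicator that $t$ is a master, for all $t$ |
| $\varphi_1$ | mass $2^{-\lvert z\rvert}/3$ at $z\in\mathbb Z$ | first label, at marks |
| $\varphi_2$ | uniform on $\{0,\dots,Q-1\}$ | second label, at marks |
| $\varphi_3$ | uniform on the colors | color, at masters |
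| $\varphi_4$ | uniform on $(\rho^k/\vartheta)\mathbb Z\cap[-n,n]$ | $y_t$ rounded toward zero, if $X_{C_t}$ is padded |

A draw defines an encoder with $A\equiv\rho$. On a window containing a zero, it returns $\varphi_4(X_i)$. Otherwise it locates the master with $\varphi_0$, which also locates the marks. It then reads the labels from $\varphi_1,\varphi_2,\varphi_3$ and applies Step 2, returning $0$ if any step fails. On regular data, a correct draw satisfies (9) for every $i$.

Fix regular data. The negative log-probability that the draw is correct is at most
$$\frac nT\Big[\log T+2+Cp+p\log(5\rho^{-s})+\log(16p\vartheta\rho^{T-s})\Big]+K\log(3n\vartheta\rho^{-k}).$$
The term $T\lambda$ from the second label cancels the term $-T\lambda$ from the colors. If $\log\vartheta\le KR$, the last term is $o(n/T)$ because $K\le n^{1/4}$. The whole expression is then at most $\frac nT(\log\vartheta+C_1\sqrt K)$ for large $n$.

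Choose
$$\log\vartheta=TR-C_1\sqrt K-1 .$$
Since $R>\lambda$, the requirement $\vartheta\ge\rho^{-T}$ holds for $K\ge K_0$. A draw is correct with probability at least $e^{-nR+n/T}$. Among $\lfloor e^{nR}\rfloor$ independent draws, one is therefore correct with probability tending to one, uniformly over regular data.

By Fubini's theorem, some deterministic list of draws contains a correct one with high probability over the data. This list is a class of rate $R$. Now (4), (9) and $T\ge K-\sqrt K$ give the stated bound for $M_+$. ∎

## C Proof of Theorem 2

We use two published results.

**Fact 1** (Warren, 1968; in this form, Alon, 1995). A family of $s\ge W$ polynomials of degree at most $d$ in $W$ real variables has at most $(8eds/W)^W$ sign patterns in $\{-,0,+\}^s$.

**Fact 2** (Daubechies et al., 2022, Theorem 3.1 of the arXiv version). For $r\ge8$, every continuous piecewise affine function on a compact interval with $N\ge1$ breakpoints is computed by a ReLU network of width $r$ and depth at most $C\lceil N/r^2\rceil$.

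### C.1 Part (a)

**Step 1: counting.** Let $W\le CLr^2$ be the number of weights, and fix $N\ge W$ inputs. We bound the number of activation patterns on these inputs in two ways.

Given the pattern of the earlier layers, the $Nr$ preactivations of a layer are polynomials of degree at most $L$ in the weights. Applying Fact 1 layer by layer gives at most $(8eLNr/W)^{WL}$ patterns.

Alternatively, each preactivation is one of at most $2^{Lr}$ polynomials, and the signs of all these polynomials determine the pattern. This gives at most $(8eL^2Nr2^{Lr}/W)^W$ patterns.

Since $x\log(N/x)\le N$ for $x>0$, the smaller bound is at most $e^{C(V+N)}$. Within one pattern, the outputs before clipping are polynomials of degree at most $L+1$. By Fact 1 again, comparing both outputs with $G$ fixed thresholds on all $N$ inputs yields at most

$$e^{C(V+N)}G^W \tag{10}$$

different outcomes.

**Step 2: union bound.** Work on the event $\|m\|^2\le Cn$. Suppose some network has $\|e\|^2\le(n-k-1)\epsilon^2$, where $\epsilon\le1$. Some residue class $I$ of Lemma A.2, of size $N\asymp n$, then has $\|e_I\|^2\le N\epsilon^2$.

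By Markov's inequality, there is a subset $I'\subseteq I$ of size $\lceil N/2\rceil$ on which $|e_i|\le2\epsilon$ and $|m_i|,|m_{i-1}|\le C_2$. On this subset, $|b_i|\le2C_2+2$. Clip every $b_i$ to that range, and round $A_i$ and $b_i$ toward zero to multiples of $\epsilon$. The rounded residuals on $I'$ are at most $C\epsilon$ in modulus.

Given $\mathcal H_I$, the inputs indexed by $I$ are fixed. The number of rounded output vectors is then bounded by (10) with $G=C/\epsilon$. For small $c$, the hypothesis $Lr^2\le cn$ gives $W\le N/4$. Apply Lemma A.2 to every rounded vector and every $I'$. For each $I$ and small $\epsilon$, the total probability is at most
$$2^Ne^{C(V+N)}(C/\epsilon)^{N/4}(C\epsilon)^{N/2}.$$
This tends to zero for $\epsilon=e^{-C'(1+V/n)}$ with $C'$ large. There are boundedly many classes $I$, so (5) gives the bound for $M_-$. ∎

### C.2 Part (b)

We take $A\equiv\rho$ and let $b_i$ depend only on $X_i$.

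The network only has to be correct on finitely many inputs. On a finite set, one neuron per layer can carry a real variable, and a jump can be replaced by a steep affine piece. By Fact 2, we can therefore apply any piecewise affine map with $N$ pieces, continuous or not, in depth $C\lceil N/r^2\rceil$, while carrying boundedly many variables. Unused layers carry the output.

If $Lr^2\ge C_3n$, interpolate $X_i\mapsto y_i$. This gives $M_+=0$.

Otherwise put $\beta=\lfloor c_2V_0/n\rfloor$, with a small constant $c_2$ chosen below. It suffices to prove $M_+\le C2^{-\beta}$. If $\beta<4$, take $b=0$. Assume from now on that $\beta\ge4$, so that $V_0\ge n$.

**Step 1: shifts.** For $w\in[0,1)$ and an integer $0\le t\le t_{\max}$, the map $(w,t)\mapsto\{2^tw\}$ costs depth $C(1+t_{\max}/\log r)$.

To see this, put $d=\lfloor\log_2r\rfloor$ and repeat the update
$$j=\min(t,d),\qquad w\leftarrow\{2^jw\},\qquad t\leftarrow t-j$$
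$\lceil t_{\max}/d\rceil$ times. The new $w$ is a piecewise affine function of $j+w$ with at most $2r$ pieces.

**Step 2: tables.** Let $N\in[2n,4n)$ be a power of two. Let $T[0],\dots,T[N-1]$ be multiples of $2^{-\beta}$ in $[0,1)$. Pack the table into blocks of length $\ell$, padding with zeros:
$$w_j=\sum_{0\le u<\ell}2^{-u\beta}\,T[j\ell+u].$$
Then $\{2^{u\beta}w_j\}-T[j\ell+u]\in[0,2^{-\beta})$. Both $w_j$ and $u$ are piecewise affine functions of the index $j\ell+u$, with $\lceil N/\ell\rceil$ pieces. An approximate lookup therefore costs depth
$$C\Big(1+\frac N{\ell r^2}+\frac{\ell\beta}{\log r}\Big).$$
Take $\ell=\lfloor c_1L\log r/\beta\rfloor$ and $c_2\le\min(c_1/C_3,\ c_1^2/8)$. Then $\ell\ge1$, and the depth is at most $C(1+c_1L)$.

**Step 3: addresses.** Let $\Lambda\in[n^2,2n^2)$ be a power of two, and put $U_i=\{\Lambda X_i\}$. Given $Z^n$, the $\Lambda X_i$ are independent, with unimodal densities bounded by $C/\Lambda$. So $(U_i)$ is within total variation $Cn/\Lambda\to0$ of an i.i.d. uniform sequence.

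Let $j_1(i),j_2(i)$ be the first two base-$N$ digits of $U_i$. With high probability $\max_i|X_i|<\Lambda$. Step 1, applied to $(X_i+\Lambda)/(2\Lambda)$, then computes these digits in depth $C(1+\log n/\log r)$.

View $i$ as the edge $(j_1(i),j_2(i))$ of a bipartite multigraph. For i.i.d. uniform digits, a given ordered list of $2u$ distinct edges satisfies the $2u$ equalities defining a cycle with probability $N^{-2u}$. The expected number of edges on cycles is thus at most $\sum_{u\ge1}(n/N)^{2u}\le1/3$. With high probability, deleting at most $\log n$ exceptional edges leaves a forest.

**Step 4: values.** Put $Y=2^{\beta/2}$ and let $\bar y_i$ be $y_i$ clipped to $[-Y,Y]$. Round $\frac12+\bar y_i/(4Y)$ to the nearest multiple $z_i$ of $2^{-\beta}$, so that $z_i\in[\frac14,\frac34]$.

On the forest, solve
$$T_1[j_1(i)]+T_2[j_2(i)]\equiv z_i\pmod1$$
by working outward from a root of each tree. The fractional part of the sum of the two approximate lookups lies in $[z_i,z_i+2^{1-\beta})$. Rescaling it gives $b_i$ with $|b_i-\bar y_i|\le C2^{-\beta/2}$. Set $b_i=y_i$ at the exceptional indices by adding a piecewise affine function of $X_i$, with $O(\log n)$ pieces, that vanishes at the other observations.

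We have $|y_i-\bar y_i|^2\le2^{-\beta}y_i^4$. Also $\sum_iy_i^4\le Cn$ with high probability, by Young's convolution inequality and the law of large numbers for the driving noises. Hence $M_+\le C2^{-\beta}$.

The total depth is at most $C(1+c_1L+\log n/\log r)$. Since $V_0\ge n$, for large $n$ either $r\ge n^{1/5}$ or $L\ge n^{1/4}$. The depth is therefore at most $L$, once $c_1$ is small and $L$ exceeds a constant. ∎

## D Proofs of Theorem 3 and the Corollaries

### D.1 Proof of Theorem 3

Constants here may also depend on $\alpha$ and the prior $\pi=\mathrm{IG}(a_0,b_0)$.

**Step 1: profiling.** Let $P=\kappa B^\top B$, and let $\Sigma$ be the covariance matrix of $q$. Define
$$n'=n+\frac{a_0}\alpha,\qquad E=S+nM(\gamma)+\frac{2b_0}\alpha,\qquad\tau=\frac{\operatorname{tr}(P\Sigma)}n,\qquad H=\log\tau-\frac{\log\det(P\Sigma)}n .$$
By the AM–GM inequality, $H\ge0$. Rescaling the variances changes $\tau$ freely and leaves $H$ and $E$ unchanged. Also $H=0$ when $A\equiv\rho$ and the variances are constant.

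By (2), the optimal $q_\theta$ for a given $q$ is $\mathrm{IG}(\alpha n',\alpha(E+n\tau)/2)$. Up to an additive constant, the objective then equals
$$n'\log(E+n\tau)-\frac n2\log\tau+\frac n2H .$$
Its unique minimizer in $\tau$ is $E/(2n'-n)$. The minimum is $(n'-n/2)\log E+nH/2$, again up to a constant.

Thus $\hat q_\theta=\mathrm{IG}(\alpha n',\alpha n'\hat\theta)$ with $\hat\theta=E/(2n'-n)$. Comparing the near-minimizer with the members that have $A\equiv\rho$ and $H=0$ gives

$$\frac{S+nM_-}{2n'-n}\ \le\ \hat\theta\ \le\ e^{2/n}\,\frac{S+nM_++2b_0/\alpha}{2n'-n}. \tag{11}$$

**Step 2: the risk.** The law of $X^n$ is centered Gaussian with covariance proportional to $\theta$. With $u=\log\theta$,
$$\frac1nD_\alpha\big(p_\theta^{(n)},p_1^{(n)}\big)=\frac{\log(\alpha+(1-\alpha)e^u)-(1-\alpha)u}{2(1-\alpha)} .$$
This lies between $c\min(1,u^2)$ and $Cu^2$.

Under $\hat q_\theta$ we have $u=\log\hat\theta-\log\Gamma$, where $\Gamma$ is gamma distributed with shape and rate $\alpha n'$. Here $\mathbb E\log^2\Gamma\le C/n$. By the central limit theorem, each of the events $\pm\log\Gamma\ge n^{-1/2}$ has probability at least $c$. Hence
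$$c\big(n^{-1}+\min(1,\log^2\hat\theta)\big)\le\mathcal R_n\le C\big(n^{-1}+\log^2\hat\theta\big).$$

Since $S/n=1+O_P(n^{-1/2})$, inequality (11) gives
$$\min(1,M_-)\le C\min(1,|\log\hat\theta|)+O_P(n^{-1/2}),\qquad|\log\hat\theta|\le CM_++O_P(n^{-1/2}).$$
Using also $\mathcal R_n\ge c/n$, we conclude that
$$n^{-1}+\min(1,M_-^2)\ \lesssim_P\ \mathcal R_n\ \lesssim_P\ n^{-1}+M_+^2 .$$
Sections B and C proved their lower bounds for $M_-$ and their upper bounds for $M_+$, so the theorem follows. ∎

### D.2 Proof of Corollary 1

By Theorem 3, the parametric rate holds if an upper bound of Theorem 1 is $O(n^{-1/2})$. It fails if a lower bound is of larger order.

For $R<\lambda$, both bounds have order $e^{-2k\lambda}$. For $R>\lambda$, both are $\exp\{-2k\lambda-2KR+O(\sqrt K)\}$. Setting $k=0$ gives (i). Since $k\le K-1$, with equality when $h=0$, we also get (ii). ∎

### D.3 Proof of Corollary 2

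Suppose $Lr^2>cn$. Since $L\min\{r,\log(2Lr)\}\ge c\log(Lr^2)$, we then have $V\ge c''n\log n$ for large $n$. So Theorem 2(a) applies whenever $V<c''n\log n$. With Theorem 3, this proves (i).

Under the hypothesis of (ii), $V\asymp V_0$. If $V_0/n\to\infty$, Theorems 2(b) and 3 give consistency. Otherwise (i) applies along a subsequence.

If $V_0\ge C'n\log n$ with $C'$ large, the bound of Theorem 2(b) is $O(n^{-1/2})$. If $V_0\le c'n\log n$ with $c'$ small, the bound of Theorem 2(a) is at least $cn^{-1/4}$. Theorem 3 gives both remaining claims. ∎
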